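\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{lem}[Thm]{Lemma}
\newtheorem{pro}[Thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[Thm]{Remark}
\newcommand{\Fm}{F^{\min}}
\newcommand{\Fen}{F^{\mathrm{en}}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title[Sharp bounds in a PB problem]{Sharp bounds for the free-energy minimizer in a Poisson--Boltzmann problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a solution of spherical ions between two parallel planes with surface charge density $\sigma$. Ali, Bohinc, Mart\'{\i}nez and Maset proved that the concentrations minimizing its free energy exist, are unique and are bounded. We prove that, for large $|\sigma|$, they lie between $\mathrm e^{-C|\sigma|}$ and $C|\sigma|^3/\log|\sigma|$, uniformly in the distance between the planes, and that both orders are optimal. Thus the quadratic law of point ions fails for spherical ions, although it holds up to logarithms at most distances. For ions of two sizes, we determine exactly the radii and the distance at which the cubic order occurs. We also extend existence, uniqueness and boundedness to the three-dimensional problem with ions of arbitrary shape and periodic surface charges in $L^p$, for the optimal range $p>2$.
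\end{abstract}

\maketitle

\section{Introduction}

Membranes, proteins and colloidal particles in an ionic solution attract ions of the opposite sign and repel ions of their own sign. The resulting concentrations govern the force between two such structures, so it is important to know how large they can become. For point ions near a plane with surface charge density $\sigma$, the answer is classical: the largest concentration is found at the plane and grows like $\sigma^2$ (see \cite{Gr,HBL}).

Large ions are better described as spheres carrying their charge on their surface (see \cite{MB,SMB}). We consider several types of such ions between two equally charged parallel planes at a distance $D$. The \emph{Poisson--Boltzmann (PB) problem} is to find the concentrations that minimize the \emph{free energy}. Ali, Bohinc, Mart\'{\i}nez and Maset \cite{ABMM} proved that it has a unique solution in $L^p$, $1<p<\infty$, and that this solution is essentially bounded. The bound that can be read off from their proof is exponential in $\sqrt{DF}$, where $F$ is the free energy of a trial configuration. It diverges with $D$, and it grows faster than any power of $|\sigma|$.

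Our aim is to give this theorem its sharp quantitative form and to extend it beyond spheres and uniform planes. For large $|\sigma|$, we prove that the equilibrium concentrations $n_i$ satisfy
\[
\mathrm e^{-C|\sigma|}\le n_i\le C\,\frac{|\sigma|^3}{\log|\sigma|},
\]
with one constant for all distances exceeding the largest diameter by a fixed amount (Theorem \ref{upper}). For most distances, the upper bound improves to $C\sigma^2\log^2|\sigma|$ (Theorem \ref{typical}). Nevertheless, both displayed bounds are optimal, for an arithmetic reason. Suppose that the co-ions have diameter $a>0$ and the counter-ions have diameter $b>0$. Then the order $|\sigma|^3/\log|\sigma|$ is reached if and only if $a/b$ is rational and neither diameter is an integer multiple of the other, and it is reached only near the distance
\[
D_*=a+b-\gcd(a,b)
\]
(Theorem \ref{sharp}). Finally, we prove existence, uniqueness and boundedness for ions with arbitrary charge distributions, between planes carrying arbitrary periodic charge patterns in $L^p$, $p>2$. Boundedness fails for $p=2$ (Theorem \ref{general}). This covers rod-like ions and Janus particles, which are proposed for future work in \cite{ABMM}.

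For point ions, existence, uniqueness and positive bounds for the concentrations were proved by Li \cite{Li}. Related results for other models in which each ion carries its charge at one point are in \cite{EJL,LTZ,HKM}. Extended charges make the equation for the potential nonlocal, and the maximum principle is lost. Such equations are derived for general shapes, and studied by linearization and numerically, in \cite{Fr,SMA}. We know of no earlier polynomial bound for the spherical ions model, and of no earlier boundedness theorem for general shapes in three dimensions.

Several of our tools are classical: convex duality (see \cite{ET}, and \cite{HKM} for a related problem), Nirenberg's method of translations in the variational form of Savar\'e \cite{Sa}, convergence of convex sets in the sense of Mosco \cite{Mo}, and the idea of nonlinear interpolation \cite{Ta}. The length $D_*$ is the one in the periodicity theorem of Fine and Wilf \cite{FW}. A discrete version with inequalities is Problem 2 of the 1977 International Mathematical Olympiad. The cyclic permutation used in Section 5 comes from that setting.

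The plan is the following. Section 2 recalls the model. Section 3 formulates the minimization problem and collects basic facts. Section 4 proves the bounds, and Section 5 proves their optimality. Section 6 treats general shapes and non-uniform planes. Section 7 contains the conclusions, and the appendix contains the duality argument.

\section{The spherical ions model and its free energy}

We use the model of \cite{ABMM}. The planes are at $x=0$ and $x=D$. There are $N$ types of ions, which may overlap. The $i$-th type has radius $R_i\ge0$, valence $Z_i\neq0$ and bulk concentration $c_i>0$, and
\begin{equation}\label{bulk}
\sum_{i=1}^N Z_ic_i=0 .
\end{equation}
Let $R=\max_iR_i$ and $D>2R$. The concentration $m_i$ of the centers of the $i$-th type is defined on $I_i=[R_i,D-R_i]$ and is extended by zero.

Since $D$ will vary, we take $4\pi l_B$ rather than $D$ as the unit of length, where $l_B$ is the Bjerrum length. The units of charge and energy are the elementary charge and $k_BT$. Set
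\[
A_if(x)=\frac1{2R_i}\int_{x-R_i}^{x+R_i}f(y)\,dy\quad\text{if }R_i>0,\qquad A_if=f\quad\text{if }R_i=0.
\]
The volume charge density and the electric field of $m=(m_1,\ldots,m_N)$ are
\[
\rho_m=\sum_iZ_iA_im_i,\qquad E_m(x)=\sigma+\int_0^x\rho_m .
\]
With $\nu(t)=t(\log t-1)+1\geq 0$, the free energy per unit area is
\begin{equation}\label{F}
F(m)=\sum_ic_i\int_{I_i}\nu\Big(\frac{m_i}{c_i}\Big)+\frac12\int_0^DE_m^2 .
\end{equation}
The first term is the \emph{entropic term} $\Fen(m)$, and the second is the \emph{electrostatic term}.

\section{The minimization problem}

\subsection{The problem MP and its dual}
We call $m$ \emph{admissible} if $0\le m_i\in L^1(I_i)$ for all $i$ and the \emph{electroneutrality condition} $E_m(D)=-\sigma$ holds. The problem is:
\begin{itemize}
\item[MP] \emph{minimize $F(m)\in[0,+\infty]$ over all admissible $m$.}
\end{itemize}
Up to the choice of units, this is the problem MP of \cite{ABMM}, with $L^p$ enlarged to $L^1$. We denote the minimal value by $\Fm(D)$. The dual functional is
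\[
J_D(\phi)=\frac12\int_0^D(\phi')^2+\sum_ic_i\int_{I_i}\big(\mathrm e^{-Z_iA_i\phi}-1\big)-\sigma\big(\phi(0)+\phi(D)\big),\quad\phi\in H^1(0,D).
\]
The following proposition is proved in the appendix.

\begin{pro}\label{dual}
$J_D$ has a unique minimizer $\phi$. Let $u_i=-Z_iA_i\phi$ and $n_i=c_i\mathrm e^{u_i}$ on $I_i$, and let $E=-\phi'$. Then $n$ is admissible, $E_n=E$, and every admissible $m$ satisfies
\begin{equation}\label{gap}
F(m)=-J_D(\phi)+\sum_i\int_{I_i}n_i\,\nu\Big(\frac{m_i}{n_i}\Big)+\frac12\int_0^D(E_m-E)^2 .
\end{equation}
Hence $n$ is the unique minimizer of MP and $\Fm(D)=-\min J_D$.
\end{pro}

We keep the notation $\phi,u_i,n_i,E$ through Section 5, and we write $\|n\|_\infty=\max_i\|n_i\|_\infty$. Observe that $E$ is Lipschitz continuous and that
\begin{equation}\label{du}
u_i'=Z_iA_iE\quad\text{on }I_i .
\end{equation}
By uniqueness, $\phi(D-x)=\phi(x)$.

\subsection{Facts about the minimal free energy}
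Fix $d\in(0,1]$. Through Section 5, we assume $D\ge2R+d$ and set
\[
s=2+|\sigma| .
\]
Unless otherwise stated, $C$ denotes constants depending only on $d$ and on the numbers $R_i,Z_i,c_i$. The first fact is an energy bound independent of $D$.

\begin{pro}\label{energy}
We have $\Fm(D)\le Cs^2$, $\|E\|_2\le Cs$ and $\|E\|_\infty\le Cs^2$. Moreover, for every interval $B$ of length at most $2R+1$,
\begin{equation}\label{mass}
\int_Bn_i\le Cs+\frac{\Fen(n)}{\log s}\le\frac{Cs^2}{\log s}.
\end{equation}
\end{pro}

\begin{proof}
Take $m_i=c_i\one_{[R,D-R]}$ for all $i$. Then, for one $j$ with $Z_j\sigma\le0$, add to $m_j$ the function
\[
\frac{|\sigma|}{|Z_j|d}\big(\one_{[R,R+d]}+\one_{[D-R-d,D-R]}\big).
\]
By \eqref{bulk}, $m$ is admissible. If $2R+d<x<D-2R-d$, then $m_i(x)=c_i$ and $E_m(x)=\sum_iZ_ic_i(x-R)=0$. The rest of $[0,D]$ has length at most $4R+2d$, and there $m_i$, $|\rho_m|$ and $|E_m|$ are at most $Cs$. Thus $F(m)\le Cs^2$, which gives the first two bounds.

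Since $\nu(t)\ge t\log s$ for $t\ge\mathrm es$, we obtain \eqref{mass}. Finally, on a subinterval of $[0,D]$ of length $d$, the mean of $|E|$ is at most $Cs$, and the integral of $|E'|=|\rho_n|$ is at most $Cs^2$ by \eqref{mass}. This bounds $\|E\|_\infty$.
\end{proof}

The second fact is a one-sided form of the contact theorem of \cite{HBL}: the free energy can decrease quickly with $D$ only if some concentration is large.

\begin{pro}\label{contact}
If $2R+d\le D_1<D_2$, then
\[
\Fm(D_1)-\Fm(D_2)\le N(D_2-D_1)\sup_{D\in[D_1,D_2]}\|n\|_\infty .
\]
\end{pro}

\begin{proof}
Extend the minimizer $\phi$ of $J_D$ to $[0,D+h]$ by the constant $\phi(D)$. On the new part $[D-R_i,D+h-R_i]$ of $I_i$, the function $-Z_iA_i\phi$ differs from $u_i(D-R_i)$ by at most $|Z_i|\|E\|_2\sqrt h\le Cs\sqrt h$. Therefore
\[
\Fm(D)-\Fm(D+h)\le J_{D+h}(\phi)-J_D(\phi)\le Nh\,\mathrm e^{Cs\sqrt h}\|n\|_\infty .
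\]
Sum over a uniform partition of $[D_1,D_2]$ and let its mesh $h$ tend to zero.
\end{proof}

\section{Uniform bounds for the minimizer}

\subsection{Bounds at every distance}
The energy bound leads to the following pointwise bounds.

\begin{Thm}\label{upper}
For all $\sigma\in\mathbb R$ and $D\ge2R+d$, we have $\|\phi\|_\infty\le Cs$ and
\[
\mathrm e^{-Cs}\le n_i(x)\le\frac{Cs^3}{\log s},\qquad x\in I_i,\ i\in\{1,\ldots,N\}.
\]
\end{Thm}

\begin{proof}
Suppose $R_i>0$. By \eqref{du}, $|u_i'|\le|Z_i|(2R_i)^{-1/2}\|E\|_2\le Cs$. Each $x\in I_i$ lies in a subinterval of $I_i$ of length $d/s$, on which $n_i\ge n_i(x)/C$. By \eqref{mass},
\begin{equation}\label{refined}
\|n_i\|_\infty\le Cs\Big(s+\frac{\Fen(n)}{\log s}\Big)\le\frac{Cs^3}{\log s}.
\end{equation}

To treat the point ions, let $H=\sum_{R_j=0}n_j-\frac12E^2$. By \eqref{du} and $E'=\rho_n$,
\[
H'=-E\sum_{R_j>0}Z_jA_jn_j ,
\]
and then $|H'|\le C|E|s^2/\log s$ by \eqref{mass}. On a subinterval of $[0,D]$ of length $d$, the mean of $H$ is at most $Cs^2$ and the integral of $|H'|$ is at most $Cs^3/\log s$. So $H\le Cs^3/\log s$ everywhere. Now let $R_i=0$, and let $x$ be a maximum point of $n_i$. If $x$ is interior, then $E(x)=0$ by \eqref{du}; otherwise $|E(x)|=|\sigma|$. In both cases $n_i(x)\le H(x)+\sigma^2/2$, which completes the upper bound.

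Given $x\in[0,D]$, choose $y\in[R,D-R]$ with $|x-y|\le R$. Then $|\phi(x)-A_i\phi(y)|\le\sqrt{2R}\,\|E\|_2\le Cs$, and the upper bound gives $-Z_iA_i\phi(y)\le C\log s$. Since valences of both signs occur, $|\phi(x)|\le Cs$. The lower bound for $n_i$ follows.
\end{proof}

\subsection{A smaller bound at most distances}
The following lemma is a partial converse of Proposition \ref{contact}.

\begin{lem}\label{translate}
Let $0<h_0\le d/2$ and $\lambda\ge1$. If
\begin{equation}\label{lip}
\Fm(D-h)-\Fm(D)\le\lambda s^2h,\qquad0<h\le h_0,
\end{equation}
then $\|n\|_\infty\le C\lambda s^2\log^2s$ at the distance $D$, where $C$ also depends on $h_0$.
\end{lem}

\begin{proof}
Let $m$ be the minimizer at the distance $D-h$, extended by zero. Both $m$ and $m(\cdot-h)$ are admissible at the distance $D$, where they have the same free energy
\begin{equation}\label{embed}
\Fm(D-h)+\kappa h,\qquad\kappa:=\frac{\sigma^2}2+\sum_ic_i .
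\end{equation}
Let $f=\sqrt{n_i}$ on $\mathbb R$. By \eqref{gap}, \eqref{lip} and the inequality $\nu(t)\ge(\sqrt t-1)^2$, both $f$ and $f(\cdot+h)$ are within $Cs\sqrt{\lambda h}$ of $\sqrt{m_i}$ in $L^2(\mathbb R)$. Hence the averages $f_h(x)=h^{-1}\int_x^{x+h}f$ satisfy
\[
|f_{2h}(x)-f_h(x)|\le\frac1{2\sqrt h}\|f(\cdot+h)-f\|_2\le Cs\sqrt\lambda .
\]
Also, $f_{h_0}\le Cs$ by \eqref{mass}. Let $k$ be the least integer with $2^k\ge s^2$, and let $h=2^{-k}h_0$. Summing $k$ differences, we get $f_h\le Cs\sqrt\lambda\log s$. Since $|u_i'|\le C\|E\|_\infty\le Cs^2$, the function $f$ varies by a bounded factor on each subinterval of $I_i$ of length $h$. Thus $f\le Cs\sqrt\lambda\log s$.
\end{proof}

\begin{Thm}\label{typical}
\begin{itemize}
\item[a)] Let $\sigma\in\mathbb R$, $\lambda\ge1$ and $D_0\ge2R+d$. Then $\|n\|_\infty\le C\lambda s^2\log^2s$ for all $D\in[D_0,D_0+1]$ outside a set of measure at most $C/\lambda$.
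\item[b)] Suppose that all the diameters $2R_i$ are positive integer multiples of some $g>0$. Let $\mathcal D$ be a compact subset of $[2R+d,\infty)\setminus g\mathbb Z$. Then $\|n\|_\infty\le Cs^2\log^2s$ for all $\sigma\in\mathbb R$ and $D\in\mathcal D$, where $C$ also depends on $\mathcal D$ and $g$.
\end{itemize}
\end{Thm}

\begin{proof}
a) By \eqref{embed}, $G(D)=\Fm(D)-\kappa D$ is non-increasing. Its total decrease on $[D_0-d/2,D_0+1]$ is at most $Cs^2$, by Proposition \ref{energy} with $d/2$ in place of $d$. If \eqref{lip} fails at $D$ for $h_0=d/2$, then $G$ decreases by more than $\lambda s^2h$ on some interval $[D-h,D]$ with $h\le d/2$. A disjoint family of such intervals has total length at most $C/\lambda$. The Vitali covering lemma and Lemma \ref{translate} give the claim.

b) By compactness, it suffices to prove \eqref{lip}, with fixed $h_0$ and $\lambda$, for $D$ near a given $D_0\in\mathcal D$. Take a smooth $g$-periodic function $\zeta$ equal to $0$ near $0$ and to $1$ near $D_0$. For small $h$, the map $\theta(x)=x-h\zeta(x)$ is a diffeomorphism of $[0,D]$ onto $[0,D-h]$. It satisfies $\theta(x+2R_i)=\theta(x)+2R_i$, and $\theta'=1$ at both endpoints.

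Let $\varphi$ minimize $J_{D-h}$, and let $\widetilde\varphi=\theta'\cdot(\varphi\circ\theta)$. The two functions have the same boundary values, and
\[
A_i\widetilde\varphi(x+R_i)=A_i\varphi(\theta(x)+R_i),\qquad
\|\widetilde\varphi'\|_2\le(1+Ch)\|\varphi'\|_2+Ch\|\varphi\|_\infty .
\]
In particular, each integral $\int\mathrm e^{-Z_iA_i\varphi}$, which is at most $Cs^2$ by \eqref{mass}, changes by a factor at most $1+Ch$. By Proposition \ref{energy} and Theorem \ref{upper}, we obtain $J_D(\widetilde\varphi)\le J_{D-h}(\varphi)+Cs^2h$. This gives \eqref{lip}.
\end{proof}

\begin{remark}
The power $s^2$ in a) cannot be lowered for any mixture. Fix $\sigma$, multiply $n_i'=Z_in_iA_iE$ by $x-D/2$, integrate and sum over $i$. By symmetry,
\[
\sum_i\Big((D-2R_i)n_i(R_i)-\int_{I_i}n_i\Big)=\int_0^D\Big(x-\frac D2\Big)E'E+O(\|E\|_1)=\frac{D\sigma^2}2+O(\sqrt D)
\]
as $D\to\infty$. Hence $\liminf_{D\to\infty}\|n\|_\infty\ge\sigma^2/(2N)$.
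\end{remark}

\section{Optimality of the bounds}

In this section $\sigma$ is large and positive; negative $\sigma$ is obtained by reversing all charges. We assume that all co-ions ($Z_i>0$) have diameter $a>0$ and all counter-ions ($Z_i<0$) have diameter $b>0$. If $a/b$ is rational, we write $a=\alpha g$ and $b=\beta g$ with coprime positive integers $\alpha,\beta$. Otherwise we set $g=0$. Let
\[
D_*=a+b-g .
\]
We call the mixture \emph{resonant} if $g>0$ and $\alpha,\beta\ge2$. If $g>0$ and the mixture is not resonant, then $D_*=2R$, which is not an allowed distance.

\subsection{The strong-charge problem}
For $\chi\in H^1(0,D)$, let $X(x)=\int_0^x\chi$ and
\[
Q_D(\chi)=\frac12\int_0^D(\chi')^2-\chi(0)-\chi(D).
\]
Let $\mathcal K_D$ be the convex cone of those $\chi$ for which
\[
X(x+a)\ge X(x)\ \text{ on }[0,D-a],\qquad X(x+b)\le X(x)\ \text{ on }[0,D-b].
\]
Set $\psi=\phi/\sigma$, $\Psi(x)=\int_0^x\psi$ and $\varepsilon=\sigma^{-1}\log\sigma$. Proposition \ref{energy} and Theorem \ref{upper} give
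\begin{equation}\label{compact}
\|\psi\|_\infty+\|\psi'\|_2\le C .
\end{equation}
Since $u_i\le C\log\sigma$, the function $\psi$ nearly belongs to $\mathcal K_D$:
\begin{equation}\label{almost}
\Psi(x+a)-\Psi(x)\ge-C\varepsilon,\qquad\Psi(x+b)-\Psi(x)\le C\varepsilon
\end{equation}
on the respective intervals. Moreover,
\begin{equation}\label{sandwich}
Q_D(\psi)-\frac C\sigma\le-\frac{\Fm(D)}{\sigma^2}\le Q_D(\chi),\qquad\chi\in\mathcal K_D .
\end{equation}
The second inequality holds because $Z_iA_i\chi\ge0$, so that $J_D(\sigma\chi)\le\sigma^2Q_D(\chi)$. For the first, $\mathrm e^u-1\ge u$ gives
\[
J_D(\phi)\ge\sigma^2Q_D(\psi)-\int_0^D\phi\sum_iZ_ic_iA_i\one_{I_i}.
\]
The last sum is bounded, and it vanishes on $[2R,D-2R]$ by \eqref{bulk}. So the last integral is at most $C\sigma$.

\subsection{Three lemmas}
The first two lemmas produce a jump of $\inf_{\mathcal K_D}Q_D$ at $D_*$. For both of them, we assume that the mixture is resonant.

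Let $L=\alpha+\beta-1$, so that $D_*=Lg$. On $\{0,\ldots,L\}$, define
\[
\Theta(j)=j+\alpha\ \text{ if }j<\beta,\qquad\Theta(j)=j-\beta\ \text{ if }j\ge\beta .
\]
This is addition of $\alpha$ modulo $\alpha+\beta$, and hence a single cycle.

For $v=(v_0,\ldots,v_L)$, let $P_v\in H^1(0,D_*)$ be the piecewise quadratic function determined by
\begin{equation}\label{hermite}
\int_0^{(j+t)g}P_v=g\big(v_j\,t(1-t)^2-v_{j+1}\,t^2(1-t)\big),\qquad0\le t\le1,\ 0\le j<L .
\end{equation}
It satisfies $P_v(jg)=v_j$ and has zero mean on each cell $[jg,(j+1)g]$. Direct integration gives
\[
q(v):=Q_{D_*}(P_v)=\frac2g\sum_{j=0}^{L-1}\big(v_j^2+v_jv_{j+1}+v_{j+1}^2\big)-v_0-v_L .
\]
On constant vectors, $q(t,\ldots,t)=6Lt^2/g-2t$. The least value of this expression is $q_0=-g/(6L)$, attained at $t_0=g/(6L)$. The first lemma shows that one can do better in $\mathcal K_{D_*}$.

\begin{lem}\label{L1}
There exist $\gamma>0$ and $\chi\in\mathcal K_{D_*}$ such that $Q_{D_*}(\chi)=q_0-2\gamma$.
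\end{lem}

\begin{proof}
Let $\Sigma$ be the set of indices visited by the cycle $\Theta$ strictly after $L$ and strictly before $0$. Then $\Sigma\subset\{1,\ldots,L-1\}$, and $\Sigma\ne\emptyset$ since $\Theta(L)=\alpha-1\ne0$. For $\eta>0$, let $v_j=t_0-\eta$ if $j\in\Sigma$, and $v_j=t_0$ otherwise. At $(t_0,\ldots,t_0)$ we have $\partial q/\partial v_j=2/L$ for $0<j<L$. Hence $q(v)<q_0$ if $\eta$ is small.

It remains to check that $P_v\in\mathcal K_{D_*}$. Along the cycle, $v$ changes only at the steps $L\mapsto\alpha-1$ and $\beta\mapsto0$. Both steps subtract $\beta$. Therefore $v_{j+\alpha}=v_j$ for $0\le j\le\beta-1$, while
\[
v_{j+\beta}-v_j=\begin{cases}-\eta,&j=0,\\0,&0<j<\alpha-1,\\\eta,&j=\alpha-1.\end{cases}
\]
Let $X$ be the primitive \eqref{hermite}. The first relation gives $X(x+a)=X(x)$ on $[0,(\beta-1)g]=[0,D_*-a]$. A point of $[0,D_*-b]$ has the form $x=(j+t)g$ with $0\le j\le\alpha-2$, and there
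\[
X(x+b)-X(x)=g\big((v_{j+\beta}-v_j)t(1-t)^2-(v_{j+1+\beta}-v_{j+1})t^2(1-t)\big)\le0 .\qedhere
\]
\end{proof}

The second lemma shows that this gain is lost when the values at the nodes are nearly equal.

\begin{lem}\label{L2}
Let $\chi\in H^1(0,D_*)$ with $\|\chi\|_\infty\le M$, and let $\eta\ge0$. If
\[
|X(jg)|\le\eta\quad\text{and}\quad|\chi(jg)-\chi(0)|\le\eta,\qquad j\in\{0,\ldots,L\},
\]
then $Q_{D_*}(\chi)\ge q_0-C\eta$, where $C$ also depends on $M$.
\end{lem}

\begin{proof}
Let $v_j=\chi(jg)$. The function $\chi-P_v$ vanishes at the nodes, and its integral over each cell is at most $2\eta$ in absolute value. On each cell, $P_v''$ is a constant bounded by $CM$. Integration by parts gives $|\int P_v'(\chi-P_v)'|\le C\eta$. Hence
\[
Q_{D_*}(\chi)\ge q(v)-C\eta\ge q(v_0,\ldots,v_0)-C\eta\ge q_0-C\eta .\qedhere
\]
\end{proof}

The third lemma will exclude jumps at other distances. It does not assume resonance.

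\begin{lem}\label{L3}
Suppose that $D\ge a+b$ or $2R<D<D_*$. Let $\chi\in\mathcal K_D$ and $D_k\to D$. Then, for large $k$, there exist $\chi_k\in\mathcal K_{D_k}$ with $Q_{D_k}(\chi_k)\to Q_D(\chi)$. Moreover, if $D\ge a+b$, then $X(x+a)=X(x)$ on $[0,D-a]$.
\end{lem}

\begin{proof}
Suppose $D\ge a+b$. On an interval $[y,y+a+b)\subset[0,D]$, let $\mathcal R$ be the map that adds $a$ to the points below $y+b$ and subtracts $b$ from the others. It preserves Lebesgue measure, and $X\circ\mathcal R\ge X$. So equality holds almost everywhere. Varying $y$ and using continuity, we see that all the inequalities defining $\mathcal K_D$ are equalities. Since $D>a$, the $a$-periodic extension of $X$ belongs to $H^2_{\mathrm{loc}}(\mathbb R)$. It is also $b$-periodic, because $X(\cdot+b)-X$ is $a$-periodic and vanishes on $[0,a]$. We take for $\chi_k$ the restriction of its derivative to $[0,D_k]$.

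Suppose $D<D_*$, and fix $D'\in(D,D_*)$. Let $\mathcal R$ be the rotation by $a$ of the circle $\mathbb R/(a+b)\mathbb Z$. Its orbits are dense if $g=0$ and have spacing $g$ otherwise. So every orbit meets the arc $(D',a+b)$. Let $f\geq 0$ be smooth and positive exactly on this arc. By compactness, $\bar f=K^{-1}\sum_{j=0}^{K-1}f\circ\mathcal R^j$ has a positive minimum $\eta$ for some $K$. The function
\[
Y=\frac1K\sum_{j=0}^{K-1}\sum_{l=0}^{j-1}f\circ\mathcal R^l
\]
satisfies $Y\circ\mathcal R-Y=\bar f-f\ge\eta$ on $[0,D']$. Viewing $Y$ as a periodic function on $\mathbb R$, we obtain
\[
Y(x+a)-Y(x)\ge\eta\ \text{ on }[0,D'-a],\qquad Y(x+b)-Y(x)\le-\eta\ \text{ on }[0,D'-b].
\]
Extend $\chi$ by the constant $\chi(D)$. It violates the inequalities of $\mathcal K_{D_k}$ by at most $\eta_k=2\|\chi\|_\infty|D_k-D|$. Thus we can take $\chi_k=\chi+(\eta_k/\eta)Y'$.
\end{proof}

\subsection{The largest concentrations}
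We are ready to determine when the upper bound of Theorem \ref{upper} is attained.

\begin{Thm}\label{sharp}
\begin{itemize}
\item[a)] If the mixture is resonant, there exist $\tau,c_0>0$ such that, for all sufficiently large $\sigma$,
\[
\sup_{D_*\le D\le D_*+\tau\sigma^{-1}\log\sigma}\|n\|_\infty\ge\frac{c_0\,\sigma^3}{\log\sigma},
\]
and $\min_i\min_{I_i}n_i\le\mathrm e^{-c_0\sigma}$ at $D=D_*$. Thus both bounds for $n_i$ in Theorem \ref{upper} are optimal.
\item[b)] Let $\mathcal D\subset[2R+d,\infty)$ be closed, possibly unbounded. If $a/b$ is irrational, or if $D_*\notin\mathcal D$, then
\[
\sup_{D\in\mathcal D}\|n\|_\infty=o\Big(\frac{\sigma^3}{\log\sigma}\Big),\qquad\sigma\to\infty .
\]
\end{itemize}
\end{Thm}

\begin{proof}
a) We may take $d\le D_*-2R$. By Lemma \ref{L1} and \eqref{sandwich},
\begin{equation}\label{high}
\Fm(D_*)\ge(2\gamma-q_0)\sigma^2 .
\end{equation}
Consider now $D=D_*+\delta$, where $\delta=\tau\varepsilon$. The constants $C$ below do not depend on $\tau$. For $x\in[0,\delta]$, the $L+1$ numbers
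\[
\Psi(x+\Theta(j)g)-\Psi(x+jg),\qquad j\in\{0,\ldots,L\},
\]
are at least $-C\varepsilon$ by \eqref{almost}, and their sum is zero. So they are all bounded by $C\varepsilon$ in absolute value. Since $\Theta$ is a single cycle,
\[
|\Psi(x+jg)-\Psi(x)|\le C\varepsilon,\qquad x\in[0,\delta],\ j\in\{0,\ldots,L\}.
\]
Taking $x=0$ gives $|\Psi(jg)|\le C\varepsilon$. Comparing $x=\delta$ with $x=0$, we see that the means of $\psi$ on $[jg,jg+\delta]$ and on $[0,\delta]$ differ by at most $C\varepsilon/\delta=C/\tau$. By \eqref{compact},
\[
|\psi(jg)-\psi(0)|\le C(\tau^{-1}+\sqrt\delta),\qquad Q_D(\psi)\ge Q_{D_*}(\psi)-C\sqrt\delta .
\]
Lemma \ref{L2} now yields $Q_D(\psi)\ge q_0-C(\tau^{-1}+\sqrt\delta+\varepsilon)$. Fix $\tau$ with $C/\tau\le\gamma/2$. For large $\sigma$, \eqref{sandwich} gives $\Fm(D)\le(\gamma-q_0)\sigma^2$. Together with \eqref{high}, this shows that
\begin{equation}\label{drop}
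\Fm(D_*)-\Fm(D_*+\tau\varepsilon)\ge\gamma\sigma^2 .
\end{equation}
By Proposition \ref{contact}, the supremum in a) is at least $\gamma\sigma^2/(N\tau\varepsilon)$, which is the first claim.

If the second claim fails for every $c_0$, then at $D=D_*$ we have $\max_i\|u_i\|_\infty=o(\sigma)$ along a sequence $\sigma\to\infty$. Along a subsequence, $\psi$ converges uniformly and weakly in $H^1$ to some $\chi$, and $A_i\chi=0$ on $I_i$ for all $i$. Hence $X(x+a)=X(x)$ on $[0,D_*-a]$ and $X(x+b)=X(x)$ on $[0,D_*-b]$. These intervals have positive length, so $\chi$ satisfies the same identities. Following the cycle $\Theta$, we find $X(jg)=0$ and $\chi(jg)=\chi(0)$ for all $j$. Then $Q_{D_*}(\chi)\ge q_0$ by Lemma \ref{L2}. But \eqref{sandwich}, \eqref{high} and lower semicontinuity give $Q_{D_*}(\chi)\le q_0-2\gamma$, a contradiction.

b) Let $\sigma_k\to\infty$ and $D_k\in\mathcal D$, and denote the corresponding solutions by $n^{k}$ and $\psi_k$. It suffices to prove the estimate along a subsequence, so we may assume $D_k\to D\in\mathcal D\cup\{\infty\}$. If $D_*<D<a+b$, then $g>0$ and $D\notin g\mathbb Z$, and Theorem \ref{typical} b) applies. In the other cases we show that $\Fen(n^k)=o(\sigma_k^2)$, which is enough by \eqref{refined}. By \eqref{sandwich},
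\begin{equation}\label{ent}
\frac{\Fen(n^k)}{\sigma_k^2}\le\psi_k(0)+\psi_k(D_k)-\|\psi_k'\|_2^2+\frac C{\sigma_k}.
\end{equation}
Extend $\psi_k$ to $[0,\infty)$ by a constant. By \eqref{compact}, we may assume that $\psi_k\to\chi$ locally uniformly and $\psi_k'\to\chi'$ weakly in $L^2(0,\infty)$.

Suppose $D<\infty$. Then $D<D_*$ or $D\ge a+b$, and $\chi\in\mathcal K_D$ by \eqref{almost}. For $t>0$, Lemma \ref{L3} applied to $t\chi$ and \eqref{sandwich} give
\[
Q_D(\chi)\le\liminf_{k\to\infty}Q_{D_k}(\psi_k)\le Q_D(t\chi).
\]
Differentiating at $t=1$, we get $\int_0^D(\chi')^2=\chi(0)+\chi(D)$. So the upper limit of the right-hand side of \eqref{ent} is at most zero.

Suppose $D=\infty$. Then $\chi\in\mathcal K_{D'}$ for all $D'\ge a+b$. By Lemma \ref{L3}, $\chi$ is periodic with zero mean. Since $\chi'\in L^2(0,\infty)$, we have $\chi=0$. By symmetry, $\psi_k(D_k)=\psi_k(0)\to0$, and \eqref{ent} again gives the claim.
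\end{proof}

\subsection{Dimensional quantities}
The physical surface charge density is $e\sigma/(4\pi l_B)^2$, where $e$ is the elementary charge, and the physical concentrations are $n_i/(4\pi l_B)^3$. So the orders of growth and the formula for $D_*$ are unchanged. For example, ions of radii $1$ nm and $1.5$ nm form a resonant mixture with $D_*=4$ nm. By \eqref{drop}, the mean of the pressure $-(\Fm)'$ over a window of width of order $\sigma^{-1}\log\sigma$ to the right of $D_*$ is at least of order $\sigma^3/\log\sigma$. At any fixed allowed distance that is not a whole number of nanometers, the concentrations are $O(\sigma^2\log^2\sigma)$ by Theorem \ref{typical}.

\section{Ions of arbitrary shape and non-uniformly charged planes}

\subsection{The three-dimensional problem}
Let $\Omega=(0,D)\times\mathbb T^2$, where $\mathbb T^2$ is a square torus of any size, and let $\sigma\in L^2(\partial\Omega)$. The two planes may carry different patterns.

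The \emph{states} of an ion (type and orientation, for example) form a finite measure space $(W,c)$, where $c$ describes the bulk concentrations. An ion in the state $w$ has a charge distribution $\mu_w$, which is a signed Borel measure on $\mathbb R^3$ with total variation at most a fixed number $Z$. Its center lies in $I_w\times\mathbb T^2$, where $I_w\subset[0,D]$ is an interval such that $(I_w\times\mathbb T^2)+\operatorname{supp}\mu_w\subset\overline\Omega$. Both $\mu_w$ and $I_w$ depend measurably on $w$. Let
\[
\Lambda=\{(w,r):r\in I_w\times\mathbb T^2\},\qquad A\chi(w,r)=\int\chi(r+z)\,\mu_w(dz),
\]
and equip $\Lambda$ with the measure $c(dw)\,dr$. We have $\|A\chi\|_\infty\le Z\|\chi\|_\infty$ for continuous $\chi$, and $A$ extends to a bounded operator $L^1(\Omega)\to L^1(\Lambda)$. We assume that the valence $A1=\mu_w(\mathbb R^3)$ takes each sign on a subset of $\Lambda$ of positive measure.

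Let $\mathcal H=H^1(\Omega)\cap C(\overline\Omega)$. For a relative concentration $0\le U\in L^1(\Lambda)$, the free energy is
\[
\mathcal F(U)=\int_\Lambda\nu(U)+\sup_{\chi\in\mathcal H}\Big(\int_\Lambda UA\chi+\int_{\partial\Omega}\sigma\chi-\frac12\int_\Omega|\nabla\chi|^2\Big).
\]
By the Riesz representation theorem, the supremum is finite exactly when there is a potential $\phi_U\in H^1(\Omega)$, unique up to a constant, such that
\begin{equation}\label{poisson}
\int_\Omega\nabla\phi_U\cdot\nabla\chi=\int_\Lambda UA\chi+\int_{\partial\Omega}\sigma\chi,\qquad\chi\in\mathcal H .
\end{equation}
It then equals the electrostatic energy $\frac12\|\nabla\phi_U\|_2^2$. The choice $\chi=1$ gives the electroneutrality condition.

Rod-like ions with point charges at their ends correspond to $\mu_w$ with two atoms. For Janus particles, $\mu_w$ has different densities on two hemispheres. For uniformly charged spheres, constant $\sigma$ and $U$ depending only on the type and on $x$, we recover $|\mathbb T^2|$ times \eqref{F}, with $m_i=c_iU_i$.

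\subsection{Existence, uniqueness and boundedness}
The first step follows the standard direct method (compare \cite{Li}).

\begin{lem}\label{exist}
$\mathcal F$ has a unique minimizer $U$. Moreover, $U=\mathrm e^{-A\phi_U}$ for a suitable choice of the constant in $\phi_U$.
\end{lem}

\begin{proof}
Since the valence takes both signs, there is a bounded electroneutral $U^0\ge1$. The trace and Poincar\'e inequalities give $\mathcal F(U^0)<\infty$. The functional $\mathcal F$ is weakly lower semicontinuous in $L^1$, and it is strictly convex where it is finite. Since $\nu$ is superlinear, minimizing sequences are relatively weakly compact by the Dunford--Pettis theorem. So there is a unique minimizer $U$.

By convexity, for $0<t<1$,
\[
0\le\mathcal F((1-t)U+tU^0)-\mathcal F(U)\le O(t)+t\log t\int_{\{U=0\}}U^0 .
\]
Hence $U>0$ almost everywhere. Let $V$ be bounded and supported in $\Lambda_k=\{1/k\le U\le k\}$, with $\int_\Lambda VA1=0$. Differentiating $\mathcal F(U+tV)$ at $t=0$ gives $\int_\Lambda V(\log U+A\phi_U)=0$. Thus $\log U+A\phi_U$ is a constant multiple of $A1$ on $\Lambda_k$. The sets $\Lambda_k$ increase to $\Lambda$ up to a null set, so the constant is the same for all large $k$. It can be absorbed into $\phi_U$.
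\end{proof}

In three dimensions, $H^1$ functions need not be bounded, and $A$ need not have any smoothing effect. In place of a maximum principle, we use translations parallel to the planes. In the rest of this section, $C$ may depend on all the data.

For $f\in L^2(\partial\Omega)$, let $\bar f$ be equal on each plane to the mean of $f$ on that plane. Let $\mathcal Sf$ be the harmonic function with zero mean and outward normal derivative $f-\bar f$. For $h\in\mathbb R^2$ with $0<|h|\le1$, a subscript $h$ denotes translation by $(0,h)$, and $\delta_hf=f_h-f$. We need three elementary facts: $\mathcal Sf\in\mathcal H$ if $f\in L^p$ with $p>2$, and
\begin{equation}\label{layer}
\|\delta_h\mathcal Sf\|_\infty\le C|h|^{3/4}\|f\|_\infty,\qquad\|\nabla\delta_h\mathcal Sf\|_2\le C|h|^{1/2}\|f\|_2 .
\end{equation}
Indeed, by reflection, $\mathcal Sf$ is a single-layer potential on a three-dimensional torus. Its kernel is $O(|r|^{-1})$, with gradient $O(|r|^{-2})$. The first two facts follow because $|r|^{-p/(p-1)}$ and $|r|^{-7/4}$ are locally integrable on a plane. The third follows from the Fourier series estimate $\|\nabla\mathcal Sf\|_2^2\le C\sum_{k\ne0}|\hat f_k|^2/|k|$, summed over both planes, and $|\mathrm e^{\mathrm ik\cdot h}-1|^2\le2|k||h|$.

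\begin{lem}\label{cont}
If $\sigma\in L^p(\partial\Omega)$ with $2<p<\infty$, then the potential $\phi_U$ of the minimizer is continuous on $\overline\Omega$.
\end{lem}

\begin{proof}
Let $\mathcal F_0$ be the free energy with $\bar\sigma$ in place of $\sigma$. It is invariant under translations parallel to the planes. The potential of $U$ for $\mathcal F_0$ is $\xi=\phi_U-\mathcal S\sigma$, and it suffices to show that $\xi$ is continuous.

Expanding the electrostatic energy and using \eqref{poisson} with $\chi=\mathcal S\sigma$, we find
\[
\mathcal F(V)=\mathcal F_0(V)+\int_\Lambda VA\mathcal S\sigma+\mathrm{const}
\]
for all $V$. The translate $U_h$ minimizes the same expression with $\sigma_h$ in place of $\sigma$. We compare both $U$ and $U_h$ with $V=(U+U_h)/2$ and add the two inequalities:
\[
\mathcal F_0(U)+\mathcal F_0(U_h)-2\mathcal F_0(V)\le-\frac12\int_\Lambda\delta_hU\,A\delta_h\mathcal S\sigma .
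\]
Since $\nu''(t)=1/t$, the left-hand side is at least
\[
\frac14\int_\Lambda\frac{(\delta_hU)^2}{U+U_h}+\frac14\|\nabla\delta_h\xi\|_2^2\ge\frac{\|\delta_hU\|_1^2}{8\|U\|_1}+\frac14\|\nabla\delta_h\xi\|_2^2 .
\]
On the right-hand side, write $\sigma=\sigma'+\sigma''$ with $\sigma'=\sigma\one_{\{|\sigma|\le t\}}$, so that $\|\sigma''\|_2\le Ct^{1-p/2}$. By \eqref{poisson}, $\int_\Lambda\delta_hU\,A\chi=\int_\Omega\nabla\delta_h\xi\cdot\nabla\chi$ for $\chi\in\mathcal H$. We use this identity for $\chi=\delta_h\mathcal S\sigma''$. By \eqref{layer}, the right-hand side is at most
\[
Ct|h|^{3/4}\|\delta_hU\|_1+Ct^{1-p/2}|h|^{1/2}\|\nabla\delta_h\xi\|_2 .
\]
The choice $t=|h|^{-1/(2p)}$ gives
\begin{equation}\label{besov}
\|\nabla\delta_h\xi\|_2\le C|h|^\vartheta,\qquad\vartheta=\frac34-\frac1{2p}>\frac12 .
\end{equation}

Write $\xi(x,y)=\sum_k\xi_k(x)\mathrm e^{\mathrm ik\cdot y}$ and $e_k=\|\xi_k'\|_2^2+|k|^2\|\xi_k\|_2^2$. Each $\xi_k\in H^1(0,D)$ is continuous, and for $|k|\ge1$,
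\[
\|\xi_k\|_\infty^2\le D^{-1}\|\xi_k\|_2^2+2\|\xi_k\|_2\|\xi_k'\|_2\le Ce_k/|k| .
\]
For $j\ge0$, apply \eqref{besov} with $h=(2^{-j},0)$ and $h=(0,2^{-j})$. It follows that the sum of $e_k$ over $2^j\le|k|<2^{j+1}$ is at most $C2^{-2j\vartheta}$. There are at most $C4^j$ such frequencies, so the Cauchy--Schwarz inequality yields
\[
\sum_{2^j\le|k|<2^{j+1}}\|\xi_k\|_\infty\le C2^{j(1/2-\vartheta)} .
\]
Hence the Fourier series of $\xi$ converges uniformly.
\end{proof}

\begin{Thm}\label{general}
For every $\sigma\in L^2(\partial\Omega)$, the free energy $\mathcal F$ has a unique minimizer $U$. If $\sigma\in L^p(\partial\Omega)$ for some $p>2$, then $U$ and $1/U$ belong to $L^\infty(\Lambda)$. For $p=2$, $U$ can be unbounded.
\end{Thm}

\begin{proof}
The first two claims follow from Lemmas \ref{exist} and \ref{cont}, since $|\log U|\le Z\|\phi_U\|_\infty$.

For the third, take two types of point ions with valences $\pm1$, so that $U=(\mathrm e^{-\phi_U},\mathrm e^{\phi_U})$. Suppose that $U$ is bounded. Then $\phi_U$ is bounded. Moreover, $\xi=\phi_U-\mathcal S\sigma$ has bounded Laplacian and constant Neumann data on each plane, so $\xi\in H^2(\Omega)\subset L^\infty(\Omega)$. Thus $\mathcal S\sigma$ is bounded. However, if $\sigma$ is supported on the plane $x=0$, the trace of $\mathcal S\sigma$ on that plane has Fourier coefficients $\hat\sigma_k\coth(|k|D)/|k|$, $k\ne0$. As $\sigma$ ranges over $L^2$, this gives every function in $H^1(\mathbb T^2)$ with zero mean, and some of these are unbounded.
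\end{proof}

\begin{remark}
One may add to $\mathcal F$ a non-negative, convex, weakly lower semicontinuous term that is invariant under translations parallel to the planes, such as the excess free energy of a lattice gas. If the sum is not identically $+\infty$, the proofs of existence, uniqueness and continuity of the potential are unchanged.
\end{remark}

\section{Conclusion}

We have determined the optimal form of the boundedness theorem for the PB problem with spherical ions. Uniformly in $D\ge2R+d$, and for large $|\sigma|$, the equilibrium concentrations lie between $\mathrm e^{-C|\sigma|}$ and $C|\sigma|^3/\log|\sigma|$. Resonant mixtures attain both orders near the distance $a+b-\gcd(a,b)$, whereas the growth is nearly quadratic at most distances. Existence, uniqueness and boundedness also hold for ions of any shape between periodically charged planes, under the optimal Lebesgue condition on the surface charge.

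We have not determined whether the factor $\log^2s$ in Theorem \ref{typical} can be removed, nor which distances are exceptional when three or more sizes are present. Boundedness for general shapes between curved walls also remains open, since our proof uses the translations of the slab.

\appendix

\section{Duality for the problem MP}

\begin{proof}[Proof of Proposition \ref{dual}]
For $\phi\in H^1(0,D)$, we have $|A_i\phi-\phi(0)|\le\sqrt D\|\phi'\|_2$ on $I_i$. Valences of both signs occur, and the exponential is superlinear. Hence, with constants depending on $D$ and $\sigma$,
\[
J_D(\phi)\ge\tfrac12\|\phi'\|_2^2+|\phi(0)|-C\|\phi'\|_2-C .
\]
So $J_D$ is coercive. It is also continuous and strictly convex, and therefore it has a unique minimizer $\phi$.

By Fubini's theorem, $\int_{I_i}m_iA_i\chi=\int_0^D\chi A_im_i$ for $m_i\in L^1(I_i)$ and continuous $\chi$. The Euler--Lagrange equation thus reads
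\[
\int_0^D\phi'\chi'=\int_0^D\rho_n\chi+\sigma\big(\chi(0)+\chi(D)\big),\qquad\chi\in H^1(0,D).
\]
This means that $E'=\rho_n$, $E(0)=\sigma$ and $E(D)=-\sigma$. So $n$ is admissible and $E_n=E$.

For an admissible $m$, we have
\[
c_i\,\nu\Big(\frac{m_i}{c_i}\Big)=n_i\,\nu\Big(\frac{m_i}{n_i}\Big)+m_iu_i-(n_i-c_i),
\]
and integration by parts gives
\[
\sum_i\int_{I_i}m_iu_i=-\int_0^D\rho_m\phi=\sigma\big(\phi(0)+\phi(D)\big)-\int_0^DE_mE .
\]
Substituting these two identities into \eqref{F}, we obtain \eqref{gap}. The last assertion follows because $\nu$ vanishes only at $1$.
\end{proof}

\end{document}
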